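# The Worst-Case Gap of the Tree Decomposition-based Polyhedral Relaxation for the Max-Cut Gain

Claude

*Autonomous unpublished manuscript*

**Abstract** Lu, Deng, Fang and Xing relax the max-cut problem by imposing the exact cut polytope on every bag of a tree decomposition. They prove that this relaxation is tight when any two bags share at most three vertices. We determine, up to absolute constant factors, how much it can lose beyond that threshold. The loss is measured on objectives with zero diagonal, that is, on the gain of a cut over half of the total weight. If the width is at most $w$ and any two bags share at most $s$ vertices, the worst ratio of the relaxed value to the optimal value is $\Theta(\min\{\sqrt s,\log w\})$. In particular, the bound $O(\sqrt s)$ holds regardless of the number and the sizes of the bags. The lower bound needs only two bags and nonnegative edge weights. Hence the relaxation improves on the order of the worst-case gap of the basic semidefinite relaxation exactly when $s=o(\log^2w)$. We also show that, with no restriction on the width, linking two bags through any $L$ further functions chosen before the objective leaves a worst-case gap of $\Omega(\sqrt{s/\log(L+s)})$.

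**Keywords** Max-Cut · Tree Decomposition · Relaxation Gap · Grothendieck Inequality

**Mathematics Subject Classification (2000)** 90C20 · 90C22 · 90C27

## 1 Introduction

We study relaxations of the max-cut problem in the form

$$\max\ x^TQx\quad\text{s.t.}\quad x\in\{-1,+1\}^n. \tag{MC}$$

The diagonal of the symmetric matrix $Q$ only adds a constant to the objective. Throughout the paper, $Q$ is nonzero and has zero diagonal. If the edge $[i,j]$ has weight $-Q_{ij}$, then $x^TQx/4$ is the *gain* of the cut $x$, namely its weight minus half of the total weight.

Given a tree decomposition of the sparsity pattern of $Q$ with bags $C_1,\dots,C_k$, Lu, Deng, Fang and Xing [19] consider the relaxation

$$\max\ Q\cdot X\quad\text{s.t.}\quad X[C_t]\in\mathbb P^{|C_t|},\ t=1,\dots,k, \tag{PR}$$

where $\mathbb P^m=\operatorname{conv}\{xx^T\mid x\in\{-1,+1\}^m\}$. They prove that (PR) is tight if distinct bags share at most three vertices [19, Theorem 3.1]. They then design a branching rule that aims to reduce two parameters, the width $w$ and the largest size $s$ of an intersection of two bags. The rule rests on the expectation that the gap stays small when these parameters are small. Their theorem, however, gives no estimate once $s\ge4$.

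Two lines of earlier work bear on this question. The first concerns gluing local solutions. Barahona [4] showed that descriptions of cut polytopes can be glued along cliques of at most three vertices. Laurent and Varvitsiotis [18] deduced that such gluing does not increase the gap of the semidefinite relaxation. Positive semidefinite matrices can be glued along cliques of any size [11], and so can probability measures whose full marginals agree [17]. When only moments of bounded degree agree, there are rank conditions for exact gluing [9] and convergence rates as the degree grows [15]. In (PR) the degree is two, and no rank condition need hold.

The second line concerns Grothendieck-type inequalities for the relaxation

$$\max\ Q\cdot X\quad\text{s.t.}\quad X_{ii}=1,\ i=1,\dots,n,\quad X\succeq0. \tag{SDR}$$

Its worst-case gap is $\Theta(\log n)$ [2,7]; see [13] for nonnegative edge weights. The results of Alon, Makarychev, Makarychev and Naor [2] give the order $\Theta(\log w)$ at treewidth $w$. Since (PR) is at least as strong as (SDR), its gap is $O(\log w)$. We know of no published bound on this gap in terms of $s$ alone, even for $s=4$, and of no published lower bound that grows with $s$.

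This paper makes three contributions.

1) The gap of (PR) is $O(\sqrt s)$ for every tree decomposition (Theorem 3.1). This is an approximate form of the gluing theorems in [4,19] for intersections of any size.

2) The worst-case gap is $\Theta(\min\{\sqrt s,\log w\})$ for all $s\ge1$ and $w\ge2$ (Theorem 4.2). Two cliques with nonnegative weights attain this order. In particular, two cliques on $n$ vertices in total, sharing $O(\log^2n)$ vertices, can have gap $\Omega(\log n)$ although each clique is treated exactly. This is the largest order that (SDR) attains on any graph.

3) Without a restriction on the width, the obstruction survives stronger linking. For any $L$ additional linking functions fixed before the objective, some two-clique instance has gap $\Omega(\sqrt{s/\log(L+s)})$ (Theorem 5.1). A similar bound holds after a limited number of branching steps inside the intersection (Corollary 5.1).

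Section 2 collects definitions and known results. Section 3 proves the upper bound, and Section 4 constructs the matching instances. Section 5 treats additional linking and branching, and Section 6 concludes.

We use the following notation. $x[S]$ is a subvector, $X[C,S]$ is a submatrix, and $X[C]=X[C,C]$. The matrix $\operatorname{off}(X)$ is $X$ with its diagonal set to zero, and $Q\cdot X=\sum_{i,j}Q_{ij}X_{ij}$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and $e_i$ is a coordinate vector. The optimal values of (MC), (PR) and (SDR) are $\mathrm{mc}(Q)$, $\mathrm{pr}(Q)$ and $\mathrm{sdr}(Q)$. All implied constants are absolute.

## 2 Preliminary results

**Definition 2.1 (Tree decomposition, width and overlap)** A tree decomposition for $Q$ is a tree whose nodes $t$ carry bags $C_t\subseteq\{1,\dots,n\}$ with two properties. Every pair $i,j$ with $Q_{ij}\ne0$ lies in a bag, and the bags containing any given vertex form a nonempty subtree. Its *width* is $\max_t|C_t|-1$. Its *overlap* is $\max_{t\ne t'}|C_t\cap C_{t'}|$, or zero if there is only one bag.

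The function $x^TQx$ has mean zero on the cube and is not identically zero there, so $\mathrm{mc}(Q)>0$.

**Definition 2.2 (Gap)** The gap of (PR) is $\mathrm{pr}(Q)/\mathrm{mc}(Q)$. We write $\Gamma(s,w)$ for its supremum over all $n$, all $Q$, and all tree decompositions with overlap at most $s$ and width at most $w$.

For a finite set $U$, let $\mathbb K(U)=\{\operatorname{off}(X)\mid X\in\mathbb P^{|U|}\}$, with rows and columns indexed by $U$. This set is convex and contains $0$. Thus $\eta\mathbb K(U)$ increases with $\eta\ge0$, and $\eta\mathbb K(U)+\eta'\mathbb K(U)=(\eta+\eta')\mathbb K(U)$.

**Lemma 2.1** *(a) If $u$ is a finitely supported random vector in $\mathbb R^U$ with $\mathbb E\|u\|_\infty^2\le\eta$, then $\operatorname{off}(\mathbb Euu^T)\in\eta\mathbb K(U)$.*

*(b) Every symmetric matrix $F$ indexed by $U$ satisfies $\operatorname{off}(F)\in(\sum_{i<j}|F_{ij}|)\,\mathbb K(U)$.*

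*Proof* For a fixed $u\in[-1,1]^U$, independent signs with means $u_i$ show that $\operatorname{off}(uu^T)\in\mathbb K(U)$. Scaling and averaging give (a). Applying the same observation to the vectors $e_i\pm e_j$ gives (b). □

The next three lemmas are known.

**Lemma 2.2 ([2,11])** *If the width is at most $w$, where $w\ge2$, then $\mathrm{pr}(Q)\le\mathrm{sdr}(Q)\le O(\log w)\,\mathrm{mc}(Q)$.*

Indeed, turning each bag into a clique gives a chordal graph with chromatic number at most $w+1$. The first inequality is the positive semidefinite completion theorem for chordal graphs [11]. The second holds because the gap of (SDR) on a $\chi$-colorable graph is $O(\log\chi)$ [2].

**Lemma 2.3 ([14], Theorem 1.1, applied to linear functionals)** *Let $h$ be a finite sum of independent centered random vectors in a Euclidean space, each of norm at most $b$. If $\mathbb Ehh^T\preceq\sigma^2I$, then for all $\tau>0$,*

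$$\Pr\big(\|h\|\ge\mathbb E\|h\|+\tau\big)\le\exp\Big(-\frac{\tau^2}{2\sigma^2+4b\,\mathbb E\|h\|+3b\tau}\Big).$$

**Definition 2.3 (Restricted isometry)** A matrix $A\in\{-1,+1\}^{d\times m}$ is *$r$-good* if $\frac12\|u\|\le\|Au\|/\sqrt d\le\frac32\|u\|$ for every $u$ with at most $r$ nonzero entries.

**Lemma 2.4 ([5]; [20], Theorems 5.39 and 5.65)** *There are a constant $c_0\in(0,1]$ and a positive integer $K_0$ such that the following hold for a $d\times m$ matrix $A$ of independent uniform signs.*

*(a) If $1\le r\le d\le m$ and $r\log(em/r)\le c_0d$, then $A$ is $r$-good with probability at least $3/4$.*

*(b) If $m=K_0d$, then $\|AA^T/m-I\|\le1/256$ with probability at least $3/4$.*

The last lemma uses Krivine's device of inverting the arcsine law [16].

**Lemma 2.5** *If a symmetric $d\times d$ matrix $E$ has zero diagonal and $\|E\|\le1/2$, then $I+E\in\mathbb P^d$.*

*Proof* Let $F_{ij}=\sin(\pi E_{ij}/2)$. The $\ell$-th entrywise power of $E$ is a principal submatrix of its $\ell$-th Kronecker power, so its norm is at most $\|E\|^\ell$. The sine series gives $\|F\|\le\sinh(\pi/4)<1$. Hence $I+F$ is the covariance matrix of a centered Gaussian vector. The signs of its entries have correlations $\frac2\pi\arcsin F_{ij}=E_{ij}$ for $i\ne j$. □

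## 3 An upper bound in terms of the overlap

Fix a tree decomposition with overlap at most $p^2$, where $p$ is a positive integer, and a feasible solution $X$ of (PR). We first construct one random vector whose covariance matrix on every bag agrees with

$$\Sigma=I+X/p.$$

We then show that its entries on a given bag are simultaneously bounded with high probability, however large the bag is. Finally, we truncate the vector and absorb the error into (PR).

### 3.1 Gluing the local distributions

Root the tree. Let $S_t$ be the intersection of $C_t$ with the bag of its parent, with $S_t=\emptyset$ at the root, and let $N_t=C_t\setminus S_t$. The sets $N_t$ partition the vertices, and $|S_t|\le p^2$. Norms of empty vectors are zero.

For each $t$, choose a distribution $\mu_t$ on $\{-1,+1\}^{C_t}$ with second moment matrix $X[C_t]$. After multiplication by an independent uniform sign, we may assume that it is centered. Since $\Sigma[C_t]\succeq I$, we can define

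$$R_t=\Sigma[C_t,S_t]\,\Sigma[S_t]^{-1}.$$

**Algorithm 1** Construct a random vector $z\in\mathbb R^n$

1. For each node $t$, draw a uniform sign vector $\varepsilon^t\in\{-1,+1\}^{C_t}$ and samples $x^{t,1},\dots,x^{t,p}$ from $\mu_t$. All draws are independent.
2. Set $\xi^t=\varepsilon^t+\frac1p\sum_{j=1}^px^{t,j}$.
3. Proceeding from the root to the leaves, set
$$z[C_t]=\xi^t+R_t\big(z[S_t]-\xi^t[S_t]\big). \tag{1}$$

The last term of (1) is zero if $S_t$ is empty. The rows of $R_t$ indexed by $S_t$ form the identity matrix, so (1) does not change the entries already defined. This update is known in geostatistics as conditioning by kriging [8]. Note that $\xi^t$ is centered, has covariance $\Sigma[C_t]$, and satisfies $\|\xi^t\|_\infty\le2$.

**Lemma 3.1** *For each $t$, the vector $z[C_t]$ is centered and has covariance $\Sigma[C_t]$.*

*Proof* We use induction from the root, where $z[C_t]=\xi^t$. At any other node, $z[S_t]$ depends only on the draws at proper ancestors of $t$. It is therefore independent of $\xi^t$, and by induction it is centered with covariance $\Sigma[S_t]$. The vector $\xi^t-R_t\xi^t[S_t]$ has covariance $\Sigma[C_t]-R_t\Sigma[S_t]R_t^T$, while $R_tz[S_t]$ has covariance $R_t\Sigma[S_t]R_t^T$. Adding these proves the claim. □

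The next lemma shows that the effect of a single draw is not amplified along the tree.

**Lemma 3.2** *If $S_t\ne\emptyset$, then $g=\Sigma[S_t]^{-1/2}(z[S_t]-\xi^t[S_t])$ has covariance $2I$. Moreover, $g$ is a sum of independent centered vectors, each of norm at most $2$.*

*Proof* The covariance follows from Lemma 3.1 and the independence of $z[S_t]$ and $\xi^t$.

For a subset $U$ of a bag, put

$$|u|_U=\|\Sigma[U]^{-1/2}u[U]\|=\max\{\alpha^Tu[U]\mid \alpha^T\Sigma[U]\alpha\le1\}.$$

Then $|u|_U\le\|u[U]\|$, because $\Sigma[U]\succeq I$. The second expression shows that $|u|_U$ is monotone in $U$. For every node $\ell$ we have $R_\ell^T\Sigma[C_\ell]^{-1}R_\ell=\Sigma[S_\ell]^{-1}$. Consequently,

$$|R_\ell u|_U\le|R_\ell u|_{C_\ell}=|u|_{S_\ell}\qquad\text{for } U\subseteq C_\ell,\ u\in\mathbb R^{S_\ell}. \tag{2}$$

Call the vectors $\varepsilon^\ell_ie_i$ and $x^{\ell,j}/p$ the *terms* at node $\ell$. They sum to $\xi^\ell$, and all terms are independent and centered. Restricted to at most $p^2$ coordinates, each term has Euclidean norm at most $1$.

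The recursion (1) is linear with deterministic coefficients. Hence $g$ is a sum of independent centered contributions, one for each term $\zeta$. The contribution of $\zeta$ is obtained by setting all other terms to zero. Let $\zeta$ be a term at node $\ell$. There are three cases.

Case 1) If $\ell$ is neither $t$ nor an ancestor of $t$, the contribution is zero.

Case 2) If $\ell=t$, the contribution has norm $|\zeta|_{S_t}\le1$.

Case 3) Suppose that $\ell$ is a proper ancestor of $t$, and let $\ell'$ be its child on the path to $t$. With all other terms set to zero, we have $z[C_\ell]=\zeta-R_\ell\zeta[S_\ell]$. By (2),

$$|z|_{S_{\ell'}}\le|\zeta|_{S_{\ell'}}+|\zeta|_{S_\ell}\le2.$$

At each later node $t'$ of the path, $z[C_{t'}]=R_{t'}z[S_{t'}]$, so (2) passes this bound to the next intersection. The contribution therefore has norm $|z|_{S_t}\le2$. □

**Lemma 3.3** *Let $\omega_t=\|z[N_t]\|_\infty$. For every $\tau\ge1$,*

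$$\Pr(\omega_t>4+\tau)\le e^{-\tau\sqrt p/26}.$$

*Proof* If $S_t=\emptyset$, then $\omega_t\le2$. Otherwise, let $Y=X[S_t]$ and take $g$ from Lemma 3.2. For $i\in N_t$, equation (1) gives

$$z_i-\xi_i^t=\tfrac1pX[\{i\},S_t]\,(I+Y/p)^{-1/2}g.$$

By the Cauchy–Schwarz inequality, every $\alpha\in\mathbb R^{S_t}$ satisfies

$$|X[\{i\},S_t]\,\alpha|=\big|\mathbb E_{\mu_t}\big(x_i\,\alpha^Tx[S_t]\big)\big|\le\|Y^{1/2}\alpha\|.$$

The right-hand side does not depend on $i$. Thus

$$\omega_t\le2+\|h\|,\qquad\text{where } h=Hg,\quad H=\tfrac1pY^{1/2}(I+Y/p)^{-1/2}.$$

An eigenvalue $\lambda\ge0$ of $Y$ gives the eigenvalue $\lambda/(p^2+p\lambda)$ of $H^2$. Hence $\|H\|^2\le1/p$ and $\operatorname{tr}H^2\le\operatorname{tr}Y/p^2\le1$.

By Lemma 3.2, $\mathbb E\|h\|^2=2\operatorname{tr}H^2\le2$, so $\mathbb E\|h\|\le2$. Also, Lemma 2.3 applies with $b=2/\sqrt p$ and $\sigma^2=2/p\le b$. The denominator in that lemma is at most $b(10+3\tau)\le13b\tau$. Therefore $\Pr(\|h\|>2+\tau)\le e^{-\tau/(13b)}$, as required. □

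### 3.2 Truncation

Define $y\in[-5,5]^n$ by setting $y[N_t]=z[N_t]$ if $\omega_t\le5$, and $y[N_t]=0$ otherwise. This is done after all of $z$ has been constructed. Integrating Lemma 3.3 gives

$$\mathbb E\big[\omega_t^2\,\mathbf 1_{\omega_t>5}\big]\le\delta_p:=25e^{-\sqrt p/26}+\int_1^\infty2(4+\tau)e^{-\tau\sqrt p/26}\,d\tau. \tag{3}$$

In particular, $\delta_p=O(e^{-\sqrt p/26})$.

A small entrywise truncation error would not suffice, because the bags can be arbitrarily large. We need the error to lie in a small multiple of each local cut polytope. This holds once we give up a small fraction $\theta$ of $\mathbb Eyy^T$.

**Lemma 3.4** *Let $0<\theta\le1$ and $D=\operatorname{off}\big(\mathbb E[zz^T-(1-\theta)yy^T]\big)$. For every $t$,*

$$D[C_t]\in\big(25\theta+6p^4\delta_p/\theta\big)\,\mathbb K(C_t).$$

*Proof* Write $\delta=\delta_p$, $\hat z=z-y$ and $\chi=\mathbf 1_{\omega_t>5}$. For every vertex $i$, we have $y_i\hat z_i=0$. By (3), $\mathbb E\hat z_i^2\le\delta$ and $25\,\mathbb E\chi\le\delta$. Hence

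$$\mathbb E\chi z_i^2\le25\,\mathbb E\chi+\mathbb E\hat z_i^2\le2\delta. \tag{4}$$

Define random vectors $u,v\in\mathbb R^{C_t}$ by

$$u=\chi\,z[C_t],\qquad v[S_t]=y[S_t]+\hat z[S_t]/\theta,\qquad v[N_t]=y[N_t].$$

Each entry of $v$ equals either $y_i$ or $\hat z_i/\theta$. From (3) and (4),

$$\mathbb E\|u\|_\infty^2\le\delta+2p^2\delta,\qquad\theta\,\mathbb E\|v\|_\infty^2\le25\theta+p^2\delta/\theta. \tag{5}$$

Consider the remainder

$$F=\big(zz^T-(1-\theta)yy^T\big)[C_t]-uu^T-\theta vv^T.$$

For $j\in N_t$ we have $v_j=y_j=(1-\chi)z_j$, and so

$$F_{ij}=\big(z_i-(1-\theta)y_i-\theta v_i\big)\,y_j.$$

If $i\in S_t$, the first factor is zero. If $i\in N_t$, the product equals $\chi(1-\chi)z_iz_j=0$. Thus $F$ is supported on $S_t\times S_t$, where

$$F_{ij}=(1-1/\theta)\,\hat z_i\hat z_j-\chi z_iz_j.$$

By (4) and the Cauchy–Schwarz inequality, $|\mathbb EF_{ij}|\le\delta/\theta+2\delta\le3\delta/\theta$. There are at most $p^4/2$ pairs in $S_t$, so Lemma 2.1(b) gives $\operatorname{off}(\mathbb EF)\in(3p^4\delta/(2\theta))\,\mathbb K(C_t)$.

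Finally, $D[C_t]=\operatorname{off}(\mathbb Euu^T+\theta\,\mathbb Evv^T+\mathbb EF)$. Apply Lemma 2.1(a) with (5) and add the three bounds. □

We can now prove the upper bound.

**Theorem 3.1** *There is an absolute integer constant $p_0$ with the following property. For every $Q$ with zero diagonal and every tree decomposition for $Q$ with overlap at most $s$,*

$$\mathrm{pr}(Q)\le50\max\{\lceil\sqrt s\,\rceil,\,p_0\}\ \mathrm{mc}(Q).$$

*Proof* Choose $p_0\ge1$ such that $2400p^6\delta_p\le1$ for all $p\ge p_0$. Let $p=\max\{\lceil\sqrt s\,\rceil,p_0\}$ and $\theta=1/(100p)$. Apply the construction to an optimal solution $X$ of (PR).

The factor in Lemma 3.4 is at most $1/(4p)+1/(4p)=1/(2p)$. Thus $I+2pD$ is feasible for (PR), and $Q\cdot D\le\mathrm{pr}(Q)/(2p)$. Lemma 2.1(a) gives $Q\cdot\mathbb Eyy^T\le25\,\mathrm{mc}(Q)$. Every nonzero entry of $Q$ is off the diagonal and lies in a bag, so Lemma 3.1 yields

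$$\frac{\mathrm{pr}(Q)}p=Q\cdot\mathbb Ezz^T=(1-\theta)\,Q\cdot\mathbb Eyy^T+Q\cdot D\le25\,\mathrm{mc}(Q)+\frac{\mathrm{pr}(Q)}{2p}.$$

Rearranging completes the proof. □

Truncation is standard in proofs of Grothendieck-type inequalities [2,7], and the idea of charging its error to the value of the relaxation appears in [2]. Lemmas 3.2–3.4 are what remove the dependence on the bag sizes and on the depth of the tree.

**Corollary 3.1** *Suppose that the overlap is at most $s$, and let $p=\max\{\lceil\sqrt s\,\rceil,p_0\}$. For every feasible solution $X$ of* (PR)*, there is $\bar X\in\mathbb P^n$ such that $\bar X_{ij}=X_{ij}/(50p)$ whenever $i\ne j$ lie in a common bag.*

*Proof* Otherwise, a hyperplane separates these prescribed entries from the corresponding projection of $\mathbb P^n$. Its normal is a matrix $Q$ that contradicts Theorem 3.1. □

## 4 Two cliques with a matching gap

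Our instances are based on the phenomenon behind Kashin's splitting [12]: two cross-polytopes in generic position meet only near the origin. Each clique will force a shared vector to lie close to a linear image of a cross-polytope. A cut must satisfy both requirements, so its shared vector is short. In (PR), each clique can use the vertices of its own polytope, provided that the two second moment matrices agree.

### 4.1 The construction

Let $1\le r\le d\le m$, and let $A\in\{-1,+1\}^{d\times m}$ be $r$-good. Split its columns as $A=[A_1,A_2]$, where $A_j$ has $m_j\ge1$ columns. We begin with a standard estimate from compressed sensing; cf. [6].

**Lemma 4.1** *Every $u\in\mathbb R^m$ satisfies $\|u\|^2\le\frac8d\|Au\|^2+\frac{32}r\|u\|_1^2$.*

*Proof* Order the entries by decreasing absolute value, and split $u=u^0+u^1+\cdots$ into consecutive blocks of $r$ entries, the last possibly shorter. For $j\ge1$ we have $\|u^j\|\le\|u^{j-1}\|_1/\sqrt r$. Hence $T:=\sum_{j\ge1}\|u^j\|\le\|u\|_1/\sqrt r$. Since $A$ is $r$-good,

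$$\|u^0\|\le2\|Au^0\|/\sqrt d\le2\|Au\|/\sqrt d+3T.$$

Therefore $\|u\|\le2\|Au\|/\sqrt d+4\|u\|_1/\sqrt r$, and squaring gives the claim. □

Next we define a quadratic form on a box. Penalizing the nonlinear part of a function on the cube, and then duplicating variables to remove the diagonal, are techniques from earlier gap and hardness constructions for quadratic programs [2,3,13].

The variables are a shared vector $y\in[-1,1]^d$ and, for $j=1,2$, numbers $f_j(\sigma)\in[-1,1]$ indexed by $\sigma\in\{-1,+1\}^{m_j}$. Put

$$\lambda_j=2^{-m_j}\sum_\sigma f_j(\sigma)\,\sigma,\qquad\rho_j=\sum_\sigma\big(f_j(\sigma)-\lambda_j^T\sigma\big)^2,$$

$$T_j=\sum_\sigma f_j(\sigma),\qquad U=\sum_{i=1}^dy_i.$$

With $\beta=145$ and $\gamma=2r\beta^2d^2$, let

$$q_j(y,f_j)=\|\lambda_j\|^2-\frac{16}d\|y-A_j\lambda_j\|^2-128\rho_j-2\beta UT_j-\gamma T_j^2. \tag{6}$$

The last two terms serve only to make all edge weights nonnegative.

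**Lemma 4.2** *The forms in* (6) *have the following properties.*

*(a) $q_1+q_2\le257/r$ on the whole box.*

*(b) Suppose that $y\in\{-1,+1\}^d$ and that, for some index $i$, $f_j(\sigma)=\sigma_i$ for all $\sigma$. Then $q_j\ge-63$. If also $y=A_je_i$, then $q_j=1$.*

*(c) The symmetric matrix $B$ of the form $q_1+q_2$ has no positive entry. Its diagonal entries equal $-32/d$ at the variables $y_i$, and are at least $-2\gamma$ at the other variables.*

*Proof* (a) Choosing $\sigma$ with $\lambda_j^T\sigma=\|\lambda_j\|_1$ shows that $\|\lambda_j\|_1\le1+\sqrt{\rho_j}$. The vector $u=(\lambda_1,-\lambda_2)$ therefore satisfies

$$\|u\|_1^2\le4(2+\rho_1+\rho_2),\qquad\|Au\|^2\le2\sum_{j=1}^2\|y-A_j\lambda_j\|^2.$$

By Lemma 4.1,

$$\sum_{j=1}^2\|\lambda_j\|^2\le\frac{16}d\sum_{j=1}^2\|y-A_j\lambda_j\|^2+128(\rho_1+\rho_2)+\frac{256}r.$$

For each $j$, the remaining terms satisfy $-2\beta UT_j-\gamma T_j^2\le\beta^2U^2/\gamma\le1/(2r)$. This proves (a).

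(b) Here $\lambda_j=e_i$ and $\rho_j=T_j=0$. Thus $q_j=1-\frac{16}d\|y-A_je_i\|^2$, and $\|y-A_je_i\|^2\le4d$.

(c) Consider the first three terms of (6). The matrix of $\|\lambda_j\|^2$ has entries $\sigma^T\sigma'/4^{m_j}\in[-1,1]$. The linear map $f_j\mapsto A_j\lambda_j$ has coefficients of absolute value at most $m_j2^{-m_j}\le1$. The matrix of $\rho_j$ is an orthogonal projection, so its entries also lie in $[-1,1]$.

Hence these three terms contribute at most $1+16+128=\beta$ in absolute value to each entry involving $f_j$. The last two terms subtract $\beta$ from each entry between $y$ and $f_j$, and subtract $\gamma\ge\beta$ from each entry within $f_j$. The block of $B$ on $y$ is $-(32/d)I$, and the block between $f_1$ and $f_2$ is zero. □

To obtain an instance of (MC), replace each variable $y_i$ by a group of $r$ vertices. Let $S$ be the set of these $dr$ vertices. Replace each variable $f_j(\sigma)$ by a group of $M=2^{m+1}\gamma r$ vertices, and let $V_j$ be the union of the groups belonging to $f_j$. The two bags are

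$$C_1=S\cup V_1,\qquad C_2=S\cup V_2.$$

Write $n_\alpha$ for the size of the group of a variable $\alpha$. For distinct vertices $i,i'$ in the groups of $\alpha,\alpha'$, possibly with $\alpha=\alpha'$, set $Q_{ii'}=B_{\alpha\alpha'}/(n_\alpha n_{\alpha'})$. Set $Q_{ii}=0$. We regard $q_j$ as a function of $x[C_j]$ by evaluating it at the averages of $x$ over the groups.

**Lemma 4.3** *This instance has nonnegative edge weights, has $2^{O(m)}$ vertices, and satisfies $\mathrm{mc}(Q)\le290/r$. Suppose that $\mu_1,\mu_2$ are distributions on sign vectors indexed by $C_1,C_2$, with equal second moments on $S$. Then their second moments form a feasible solution $X$ of* (PR) *with*

$$Q\cdot X\ge\mathbb E_{\mu_1}q_1+\mathbb E_{\mu_2}q_2.$$

*Proof* The weights $-Q_{ii'}$ are nonnegative by Lemma 4.2(c). There are $2^{m_1}+2^{m_2}\le2^m$ groups outside $S$, so $n\le dr+2^mM=2^{O(m)}$.

The matrix $Q$ is the matrix of $q_1+q_2$, as a form in $x$, with its diagonal deleted. The deleted entries sum to $-\kappa$, where

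$$0\le\kappa=-\sum_\alpha\frac{B_{\alpha\alpha}}{n_\alpha}\le\frac{32}r+\frac{2^m\cdot2\gamma}M=\frac{33}r.$$

Thus $x^TQx=q_1+q_2+\kappa\le290/r$ for every sign vector $x$, by Lemma 4.2(a). Since $X$ has unit diagonal, we likewise have $Q\cdot X=\mathbb E_{\mu_1}q_1+\mathbb E_{\mu_2}q_2+\kappa$. □

### 4.2 The order of the worst-case gap

It remains to make the second moments on $S$ agree exactly. We repair an approximate agreement by mixing in a second distribution with small probability, in the spirit of [1].

**Theorem 4.1** *There are absolute constants $c>0$ and $K\ge1$ such that, for every integer $d\ge K$, some instance with nonnegative edge weights and two bags satisfies*

$$|C_1\cap C_2|\le d^2,\qquad n\le2^{Kd},\qquad\mathrm{pr}(Q)\ge c\,d\cdot\mathrm{mc}(Q).$$

*Proof* Take $m_1=m_2=K_0d$. Fix $c_1\in(0,1]$ with $c_1\log(2eK_0/c_1)\le c_0$, and let $r=\lfloor c_1d\rfloor$. If $K$ is large enough, then $r\ge1$ and $r\ge c_1d/2$. The function $r\log(em/r)$ increases for $r\le m$, so the condition of Lemma 2.4(a) holds.

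By Lemma 2.4 and a union bound over three events, there is an $r$-good matrix $A=[A_1,A_2]$ such that both matrices

$$E_j=A_jA_j^T/m_j-I$$

have norm at most $1/256$. They have zero diagonal. Lemma 2.5 therefore gives a distribution $\nu_j$ on $\{-1,+1\}^d$ with second moment matrix $I-127E_j$.

Build the instance of Subsection 4.1. Define $\mu_j$ as follows, giving every vertex the value of the variable that it replaces.

- With probability $127/128$, choose $i\in\{1,\dots,m_j\}$ uniformly, and set $y=A_je_i$ and $f_j(\sigma)=\sigma_i$.
- With probability $1/128$, draw $y$ from $\nu_j$, and set $f_j(\sigma)=\sigma_1$.

For both values of $j$,

$$\mathbb E_{\mu_j}yy^T=\tfrac{127}{128}(I+E_j)+\tfrac1{128}(I-127E_j)=I.$$

Hence the second moments on $S$ agree. Lemma 4.2(b) gives $\mathbb E_{\mu_j}q_j\ge(127-63)/128=1/2$. By Lemma 4.3, $\mathrm{pr}(Q)\ge1$ and $\mathrm{mc}(Q)\le290/r$. Finally, $|S|=dr\le d^2$ and $n=2^{O(d)}$. □

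**Theorem 4.2** *For all integers $s\ge1$ and $w\ge2$,*

$$\Gamma(s,w)=\Theta\big(\min\{\sqrt s,\ \log w\}\big).$$

*The lower bound holds for instances with nonnegative edge weights and at most two bags.*

*Proof* The upper bound follows from Theorem 3.1 and Lemma 2.2. For the lower bound, let $d=\lfloor\min\{\sqrt s,(\log_2w)/K\}\rfloor$. If $d\ge K$, the instance of Theorem 4.1 has overlap at most $s$, width at most $w$, and gap at least $cd$. If $d<K$, then $\min\{\sqrt s,\log w\}$ is bounded by an absolute constant. A single edge, which has gap $1$, then suffices. □

**Remark 4.1** The gap is not caused by a poor chordal extension. Add a small positive weight to every pair inside each bag. By continuity, the gap changes arbitrarily little. The sparsity pattern is now chordal with maximal cliques $C_1$ and $C_2$, so the two bags form its clique decomposition and have minimum width. The exponential size of the bags is also necessary: by Lemma 2.2, a gap of order $\sqrt s$ requires $w=2^{\Omega(\sqrt s)}$.

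**Remark 4.2** These lower bounds concern the gain. For nonnegative weights, the ratio of the relaxed to the optimal *total cut weight* is always below $1.14$, by [10] and the inequality $\mathrm{pr}(Q)\le\mathrm{sdr}(Q)$.

## 5 Additional linking constraints and branching

A natural way to strengthen (PR) is to make the bags agree on more than second moments. Consider two bags whose intersection $S$ has $s$ vertices, and let $\mathcal F$ be a family of real functions on $\{-1,+1\}^s$. Let $\mathrm{pr}_{\mathcal F}(Q)$ be the value of (PR) under the following additional requirement: $X[C_1]$ and $X[C_2]$ are the second moment matrices of distributions $\mu_1,\mu_2$ on sign vectors with

$$\mathbb E_{\mu_1}\varphi(x[S])=\mathbb E_{\mu_2}\varphi(x[S])\qquad\text{for all }\varphi\in\mathcal F.$$

If $\mathcal F$ consists of the $2^s$ indicator functions of points, the two marginals on $S$ coincide and the relaxation is tight. The next theorem shows that a family fixed in advance needs $2^{\Omega(s)}$ functions even to guarantee a bounded gap.

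**Theorem 5.1** *For every $s\ge2$ and every family $\mathcal F$ of $L$ functions on $\{-1,+1\}^s$, some instance with nonnegative edge weights, two bags and $|S|=s$ satisfies*

$$\frac{\mathrm{pr}_{\mathcal F}(Q)}{\mathrm{mc}(Q)}=\Omega\left(\sqrt{\frac{s}{\log(L+s)}}\right).$$

*Proof* Let $m=L+s^2+2$, $\ell=\log(em)$ and $r=\lfloor\sqrt{c_0s/(2\ell)}\rfloor$. Note that $\ell=O(\log(L+s))$. If $r=0$, the claim holds because the ratio is always at least $1$.

Otherwise, let $d=\lceil r\ell/c_0\rceil\le2r\ell/c_0$. Then $dr\le s$ and $r\le d\le m$. By Lemma 2.4(a), there is an $r$-good matrix $A\in\{-1,+1\}^{d\times m}$.

Turn each column of $A$ into a point of $\{-1,+1\}^s$ by repeating every entry $r$ times and appending $s-dr$ ones. At this point, evaluate all functions in $\mathcal F$ and all products of two distinct coordinates. This gives $m$ vectors in a space of dimension $L+\binom s2\le m-2$. By Radon's theorem, their indices can be partitioned into two nonempty classes whose convex hulls intersect. Split $A$ into $A_1,A_2$ accordingly, and let $\pi_1,\pi_2$ be convex weights representing a common point.

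Build the instance of Subsection 4.1, and add $s-dr$ vertices with zero weights to $S$. Under $\mu_j$, draw $i$ from $\pi_j$, set $y=A_je_i$ and $f_j(\sigma)=\sigma_i$, and give the added vertices the value $1$. The two distributions agree on $\mathcal F$ and on all second moments on $S$. Lemmas 4.2(b) and 4.3 give $\mathrm{pr}_{\mathcal F}(Q)\ge2$ and $\mathrm{mc}(Q)\le290/r$. □

We apply this to branching. Each branching step creates two subproblems by imposing $X_{ij}=1$ or $X_{ij}=-1$. The *bound* of a subproblem is the value of (PR) with its branching equations added.

**Corollary 5.1** *For all integers $s\ge2$ and $h\ge1$, some instance with nonnegative edge weights, two bags and $|S|=s$ has the following property. Every branching tree of depth at most $h$ that branches only on pairs inside $S$ has a leaf whose bound is*

$$\Omega\left(\sqrt{\frac{s}{h\log s}}\right)\mathrm{mc}(Q).$$

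*Proof* Apply Theorem 5.1 to the monomials of degree at most $2h+2$, of which there are at most $(s+1)^{2h+2}$. Let $\mu_1,\mu_2$ and $X$ attain $\mathrm{pr}_{\mathcal F}(Q)$.

The leaves partition $\{-1,+1\}^S$. The indicator of a leaf is a product of at most $h$ factors $(1\pm x_ix_j)/2$. Hence $\mu_1$ and $\mu_2$ give each leaf the same probability. When this probability is positive, their conditional second moments on $S$ also agree, so the conditional distributions define a feasible solution at that leaf. On both bags, $X$ is the average of these solutions, weighted by the probabilities of the leaves. One of them therefore has value at least $Q\cdot X$. □

**Remark 5.1** The hierarchy branching rule of [19] prefers the edges whose endpoints have the most common neighbors. On a union of two cliques, these are the edges inside $S$, and contracting such an edge preserves this shape. Corollary 5.1 thus applies to that rule for as long as it finds a fractional entry inside the intersection.

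## 6 Conclusions

For objectives with zero diagonal, the worst-case gap of (PR) has order $\min\{\sqrt s,\log w\}$. Each of the two parameters singled out in [19] therefore bounds the gap on its own, which supports the aim of reducing them. In the worst case, bounding both gives no better order than the better of the two separate bounds. Once $s$ reaches the order of $\log^2w$, exact constraints on all bags have the same worst-case order as the basic semidefinite relaxation.

Our constants are not optimized, and the estimates are not meant to be sharp for small overlaps. We leave open the exact value of $\sup_w\Gamma(4,w)$, which is finite by Theorem 3.1. We also leave open whether suitable linking functions attain the bound of Theorem 5.1 when $L$ lies between polynomial and exponential size.
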